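# Online Cake Cutting When the Room Is Never Empty

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online cake cutting procedure is forward envy free if no player envies a piece handed out after their arrival. We ask which timetables of arrivals and departures allow this. Suppose that procedures are deterministic, the number $n$ of players is known, the whole cake is allocated, and the room is never empty. Then $2n^2$ cuts always suffice, and a simple queue needs $n(n-2)/4$. We characterize the timetables that allow connected pieces, and those that allow finitely many Robertson–Webb queries. In both cases, someone who arrives before the first departure must stay until the last arrival. If cake may be discarded, the obstacle to finite procedures disappears. For every timetable, $(n/\varepsilon)^{O(n)}$ queries give exact forward envy freeness, and give each player at least $1-\varepsilon$ times a proportional share of the cake they find on arrival.

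## 1 Introduction

> *There is a cake in the common room, and your colleagues will drop by during the afternoon. Each stays until the next one comes in, then leaves with a piece. Nobody minds what was eaten before they came, but everyone hears about the pieces served afterwards. Can you keep them all content, or must somebody stay with the cake all day?*

Walsh [19] introduced online cake cutting, and called this requirement *forward envy freeness*. His online versions of cut-and-choose, the moving knife and mark-and-choose all fail it. His one forward envy free procedure gives the whole cake to the first player, who must then leave before anyone else appears. We ask what is possible when visits overlap, as they do in the other three procedures.

Forward envy freeness is weaker than envy freeness, and envy free divisions can now be found offline with polynomially many queries [3]. Nevertheless, with just four colleagues, no finite deterministic procedure shares out the whole cake in the common room without forward envy.

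We identify exactly which overlapping timetables admit connected pieces (Theorem 2) and exactly which admit a finite procedure (Theorems 3 and 4). We then show that trimming gives a bounded, nearly forward proportional procedure for every timetable (Theorem 5).

## 2 Online cake cutting with a timetable

The cake is $[0,1]$. A *piece* is a finite union of intervals, and we ignore shared endpoints. There are $n\ge2$ players, numbered in order of arrival. Player $i$ has a *valuation* $v_i$, a probability measure with a density. We write $\lambda$ for the uniform valuation.

A *timetable* is an ordering of the $n$ arrivals and $n$ departures. On departing, player $i$ receives a piece $A_i$ of the remaining cake, which depends only on the valuations of the players who have arrived. Procedures are deterministic. Until Section 7, they may know the timetable and must allocate the whole cake.

### 2.1 Properties of procedures

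A procedure is *forward envy free* iff $v_i(A_i)\ge v_i(A_j)$ whenever $j$ departs after $i$ arrives. It is *connected* iff every $A_i$ is an interval.

A *query* asks a player for $v_i([0,x])$ given $x$, or for the leftmost $x$ at which this takes a given value [14]. A procedure is *finite* iff it learns about valuations only through queries, and asks finitely many on every input. Our finite procedures query only players in the room. Our impossibility results hold even if departed players can be queried.

### 2.2 Properties of timetables

Two players *meet* iff they are in the room together. A player is *early* iff they arrive before the first departure, and is a *latecomer* otherwise. A timetable is *attended* iff every player but the first finds someone in the room. An attended timetable is:

- *hosted* iff there is an early player, the *host*, such that every latecomer finds only the host in the room;
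- *nearly hosted* iff no two latecomers meet, and everyone who arrives after two or more departures finds exactly one player in the room.

Hosted timetables are nearly hosted. Note that all early players meet. Moreover, if the timetable is attended and no two latecomers meet, then the last early player to depart meets everybody.

**Running Example:** Write $i$ for an arrival and $\bar i$ for a departure. Our results classify the following timetables.

| Timetable | Type | Connected | Finite |
|---|---|---|---|
| $1\,2\,\bar1\,3\,\bar3\,4\,\bar4\,\bar2$ | hosted | yes | yes |
| $1\,2\,3\,\bar1\,4\,\bar2\,\bar3\,\bar4$ | nearly hosted | no | yes |
| $1\,2\,3\,4\,\bar1\,\bar2\,5\,\bar3\,\bar4\,\bar5$ | neither | no | no |
| $1\,2\,\bar1\,3\,\bar2\,4\,\bar3\,\bar4$ | neither | no | no |

The last is the *queue*, in which player $i$ departs just after player $i+1$ arrives. This is the timetable of mark-and-choose, and of our common room.

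## 3 General results

**Lemma 1.** *Consider a forward envy free procedure.*

*(a) Players who meet and have the same valuation receive the same value. Early players envy nobody, and receive value at least $1/n$.*

*(b) If the timetable is attended and every early player has valuation $\lambda$, then every piece has length $1/n$.*

**Proof:** Part (a) is immediate. For (b), first suppose that all players have valuation $\lambda$. Any two are linked by a chain of meetings, so all pieces have length $1/n$. Changing the latecomers' valuations does not change the piece of the first player to depart. That player envies nobody, so all $n$ pieces have length at most $1/n$. As they cover the cake, equality holds. ♡

Stromquist and Woodall [18] proved that, for $k$ non-atomic probability measures on an interval and any $\alpha\in[0,1]$, some union of at most $k$ intervals has measure $\alpha$ under each. Laying the intervals of a piece end to end gives the following form.

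**(SW)** *With at most $2n$ new cuts, we can take from any piece $X$ a part worth $\alpha v_i(X)$ to each of up to $n$ players $i$.*

**Theorem 1.** *Every timetable has a forward envy free procedure that makes at most $2n^2$ cuts. For the queue, every forward envy free procedure makes at least $n(n-2)/4$ cuts on some input.*

**Proof:** Suppose a player departs when cake $R$ remains for $m$ players. Use (SW) to give them a piece worth $v_j(R)/m$ to every player $j$ who has arrived. The number $v_j(R)/m$ never changes after $j$ arrives, so there is no forward envy.

For the lower bound, we choose intervals $[0,1]=J_1\supset J_2\supset\cdots$. For $t\le n/2$, players $2t-1$ and $2t$ have the uniform valuation $w_t$ on $J_t$. Each $J_t$ will be entirely unallocated when player $2t-1$ arrives, so this player receives some value $c\ge1/n$.

Let $\rho$ be the $w_t$-value of the cake left for the $m=n-2t+2$ players $2t-1,\dots,n$. Neither $c$ nor $\rho$ depends on the players after $2t$. If these all had valuation $w_t$, Lemma 1(a) would give $c=\rho/m$. Hence, whatever their valuations, the last $m$ pieces are each worth at most $\rho/m$ under $w_t$, and so exactly $\rho/m$.

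In particular, part of $J_t$ remains after player $2t-1$ departs. Choose $J_{t+1}$ in this part with $w_t(J_{t+1})<1/n$. Each of the last $m$ pieces then overlaps $J_t\setminus J_{t+1}$ in positive length. This set consists of at most two intervals, so its interior contains at least $m-2=n-2t$ cuts. These interiors are disjoint, and $\sum_{1\le t\le n/2}(n-2t)\ge n(n-2)/4$. ♡

## 4 Online Divide-and-Pick

Consider a hosted timetable with $\ell$ latecomers. Just before the first departure, we find an envy free division among the early players and $\ell$ copies of the host. Early players other than the host take their pieces. Each latecomer picks a favourite among those left of the $\ell+1$ pieces of the host and the copies. The host takes the last one.

**Running Example:** In the first timetable, player 2 can cut four equally valuable slices, from which players 1, 3 and 4 pick in turn.

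The host values these $\ell+1$ pieces equally, and no other pieces are handed out after a latecomer arrives. The procedure is therefore forward envy free. It can be made connected, since envy free divisions into intervals always exist [16]. Alternatively, it can be run with $O(n^7\log n)$ queries, using Aziz's offline envy free protocol [3].

**Theorem 2.** *An attended timetable has a connected forward envy free procedure iff it is hosted.*

**Proof:** It remains to rule out timetables that are not hosted.

Suppose two latecomers meet. Give all early players valuation $\lambda$. By Lemma 1(b), the pieces are the intervals $[\frac{k-1}n,\frac kn]$. Give all latecomers one valuation under which these intervals have distinct values. This contradicts Lemma 1(a).

Now suppose no two latecomers meet. As the timetable is not hosted, the first latecomer $z$ finds at least two early players. One is the last early player to depart, $p$. Let $p'$ be another, and let $D$ be the set of players who have already departed.

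Put $\alpha=1/(2n^2)$, and let $u$ and $w$ be uniform on $[0,\alpha]$ and $[\alpha,1]$ respectively. Give $\lambda$ to the players in $D$, give $u$ to $p'$, and give $w$ to everyone else except $z$. We compare the runs with $v_z=u$ and $v_z=w$. The players in $D$ receive the same intervals in both. These have a common length $a\ge1/n$, and no piece is longer.

*Case 1: some piece of $D$ lies in $[\alpha,1]$.* Player $p$ does not envy this piece, and meets everybody. So in both runs, each player with valuation $w$ receives an interval of length $a$ inside $[\alpha,1]$. Let $J$ be the part of $[0,\alpha]$ not given to $D$. It has positive length, as $p'$ receives positive value.

When $v_z=w$, the piece of $p'$ contains $J$ and has length $b=1-(n-1)a$. When $v_z=u$, players $p'$ and $z$ share $J$ equally, and their intervals have total length $a+b$. The left one lies in $[0,\alpha]$, so its length is $\lambda(J)/2<b$. The right one is then longer than $a$, a contradiction.

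*Case 2: no piece of $D$ lies in $[\alpha,1]$.* Since $a>\alpha$, each has $\alpha$ in its interior. So there is only one, and it covers length at least $a-\alpha$ of $[\alpha,1]$. Let $\rho$ be the length of the cake to its right.

When $v_z=w$, there are $n-2$ players with valuation $w$, each receiving as much value as $p$. Hence $\rho\ge(n-2)(a-\alpha)$. When $v_z=u$, both $p'$ and $z$ receive intervals on the left, so $\rho\le(n-3)a$. Thus $a\le(n-2)\alpha<1/n$, a contradiction. ♡

## 5 Limits of finite procedures

No finite procedure cuts a cake into parts that two players both regard as exact halves [14]. We need a variant of this fact.

**Lemma 2.** *No deterministic algorithm does the following for every valuation $w$ with density in $[\frac12,2]$. It asks finitely many queries about $w$, and returns non-constant integer-valued step functions $f,g$ that jump at the same points of $(0,1)$ and satisfy $\int f\,d\lambda=\int g\,dw=0$.*

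**Proof:** We may assume that the algorithm ends by evaluating every jump point. Each query reveals a point on the graph of $W(x)=w([0,x])$. We answer adversarially, starting from $(0,0)$ and $(1,1)$, and keeping the slopes between consecutive known points in $(\frac12,2)$.

A query about a new point fixes one coordinate, and leaves an open interval of choices for the other. Choose this other coordinate outside the rational span of the coordinates of all earlier points.

The piecewise linear interpolations have a uniformly convergent subsequence. So even infinitely many such answers are consistent with one admissible $w$, and the algorithm must halt.

Let $x$ be the jump point revealed last. Summation by parts turns $\int f\,d\lambda=0$ into an expression for $x$ as a rational combination of $1$ and the other jump points. Likewise, $\int g\,dw=0$ expresses $W(x)$ as a rational combination of earlier coordinates. One of these contradicts our choice. ♡

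**Theorem 3.** *An attended timetable that is not nearly hosted has no finite forward envy free procedure, even for densities in $[\frac12,2]$.*

**Proof:** We turn such a procedure into an algorithm forbidden by Lemma 2.

Suppose latecomers $i$ and $j$ meet. Give $\lambda$ to the early players and $w$ to the latecomers. By Lemma 1, we can return $f=g=1_{A_i}-1_{A_j}$.

Otherwise, some player $z$ arrives after at least two departures and finds at least two early players. One is the last early player to depart, $p$. Let $p'$ be another, and let $i$ and $j$ be the first and second players to depart. In particular, $n\ge5$.

Give $w$ to $j$ and $p'$, and $\lambda$ to everyone else except $z$. Run the procedure twice, with $v_z=\lambda$ and with $v_z=w$. The pieces $A_i$ and $A_j$ are the same in both runs. Let $S$ and $S'$ be all the cake given to the players assigned $w$ in the first and second run respectively. Since $p$ meets everybody, and $p'$ meets $j$ and $z$, Lemma 1(a) gives

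$$\lambda(S^c)=(n-2)\lambda(A_i),\qquad \lambda(S'^c)=(n-3)\lambda(A_i),$$
$$w(S)=2w(A_j),\qquad w(S')=3w(A_j).$$

Return $f=(n-3)1_{S^c}-(n-2)1_{S'^c}$ and $g=3\cdot1_S-2\cdot1_{S'}$. Both integrals vanish, and the values are as follows.

| | in neither | in $S$ only | in $S'$ only | in both |
|---|---|---|---|---|
| $f$ | $-1$ | $2-n$ | $n-3$ | $0$ |
| $g$ | $0$ | $3$ | $-2$ | $1$ |

Each row has four distinct entries, so $f$ and $g$ jump at the same points. Since $i$ and $p'$ are early, $\lambda(A_i)$ and $w(A_j)$ are positive. As $A_i$ lies in neither set and $A_j$ lies in both, the functions are not constant. ♡

Walsh also allows procedures to decide who departs and when. He proposed mark-and-choose so that early players need not wait until the end. With forward envy freeness, such waiting cannot be avoided.

**Corollary 1.** *Suppose a finite or connected forward envy free procedure chooses an attended timetable as it runs. On some input, the last player to arrive finds an early player in the room.*

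**Proof:** Let $k$ players be early when all valuations are $\lambda$. Keep these $k$ valuations, and give the others a common valuation $w$. The run up to the first departure is unchanged, so the proof of Lemma 1(b) applies. The opening arguments of Theorems 2 and 3 show that, for some $w$, no two latecomers meet. ♡

## 6 Online Plan-and-Trade

Theorem 3 leaves one essentially new case. Here $n-1$ players are early, one of them (relabelled as player 1) departs, and then the last player $z$ arrives. The difficulty is that anyone who agrees with player 1 must later receive exactly the value that player 1 took away.

### 6.1 Searching for a division

Fix a finite set $F\subset[0,1]$. Let $\Omega(F)$ be the smallest subset of $[0,1]$ that contains $F$ and the rationals, and is closed under the following rule. If $i$ is in the room and $\alpha\in[0,1]$ is a rational combination of values $v_i([0,x])$ with $x\in\Omega(F)$, then the leftmost $y$ with $v_i([0,y])=\alpha$ is in $\Omega(F)$.

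This set is countable and can be enumerated with queries. To *search*, we enumerate it, have everyone in the room evaluate each new point, and test all partitions with endpoints among the points found so far. The search halts if some partition with endpoints in $\Omega(F)$ passes the test.

**Lemma 3.** *Let $C_1,\dots,C_k$ partition a piece $X$ with endpoints in $F$. Suppose some of the $C_i$ form disjoint groups, and each group has a judge in the room who gives its members the same positive value. Then $X$ has a partition with endpoints in $\Omega(F)$ in which each judge still values their group's members equally. It has at most $2k$ more cuts outside $F$, and we can make all players' values change arbitrarily little.*

**Proof:** In the interior of each grouped $C_i$, choose a very short closed interval $I_i$ with rational endpoints and positive value to the judge. Move every cut outside $F$ to a nearby rational. If the moves are small enough, $I_i$ stays inside $C_i$, and the judge's value for $C_i$ exceeds the mean of its group by less than their value for $I_i$.

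Within each group, repeatedly transfer cake from a piece above the mean to a piece below it, until one of the two reaches the mean. Take this cake from the left end of what remains of the donor's $I_i$. There are at most $k$ transfers. Each amount is a rational combination of the judge's values at points of $\Omega(F)$, so the new cuts lie in $\Omega(F)$. The cake that changes hands has arbitrarily small length, and hence arbitrarily small value. ♡

A *fractional piece* is a non-negative step function $y$, with value $v_i(y)=\int y\,dv_i$. Suppose at most $n$ fractional pieces sum to $1_X$, and are constant on each of $c$ pieces partitioning $X$. By (SW), we can *realize* them as a partition of $X$ with the same values for all players, using at most $2n^2c$ further cuts. We use realizations only to prove that searches halt.

### 6.2 The procedure

A *plan* partitions the early players into sets $U,N_+,N_-$ with $1\in U$, and the cake into pieces $P_0,\dots,P_{|U|},Q_+,Q_-$. Put $n_\pm=|N_\pm|$ and $B_\pm=1_{Q_\pm}/n_\pm$. If $N_+$ or $N_-$ is empty, we omit its piece and every term or condition involving it. We require:

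1. Each $i\in U$ values all the $P_k$ equally, and strictly more than $B_+$ and $B_-$.
2. For each $i\in N_+$ and all $k,l$,
$$\frac{v_i(Q_+\cup P_k)}{n_++1}>v_i(P_l)>v_i(B_-).$$
The same holds with $+$ and $-$ exchanged.

The early players first search $\Omega(\{0,1\})$ for a plan. Let $a=v_1(P_0)$, and choose $\mu>0$ with $v_1(B_\pm)\le a-4\mu$. Player 1 marks the cake into intervals of known value at most $\mu/(10n^4)$, and departs with $P_0$. The set $F$ of marks includes all endpoints in the plan. The *estimate* of a piece is the total $v_1$-value of the marked intervals that it overlaps. This is an upper bound on its value to player 1.

Player $z$ now arrives and names a favourite $P$ among $P_1,\dots,P_{|U|}$. The others go to $U\setminus\{1\}$. We then search $\Omega(F)$ for a division of $P\cup Q_+\cup Q_-$ among $N_+\cup N_-\cup\{z\}$ such that nobody in the room has forward envy, and every estimate is at most $a$.

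**Running Example:** In the second timetable, let players 1 and 2 have valuation $\lambda$, and let player 3's valuation be uniform on $[0.75,1]$. One plan has $U=\{1,2\}$, three consecutive intervals $P_k$ of length $0.27$, and $Q_+=[0.81,1]$. If player 4 has valuation $\lambda$, they can simply take $P_2$. If player 4 agrees with player 3, these two can each take half of $[0.54,0.75]$ and half of $[0.75,1]$. Their pieces have length $0.23$, so players 1 and 2 are content.

**Theorem 4.** *Every nearly hosted timetable has a finite forward envy free procedure.*

**Proof:** We show that both searches halt, and then extend the procedure to the other nearly hosted timetables.

**The first search.** Let $U$ contain the early players whose valuation is $v_1$. A real vector space is not a finite union of proper subspaces. So some step function $\varphi$ has $v_i(\varphi)\ne v_1(\varphi)$ for every other early player $i$. Subtracting a constant, assume $v_1(\varphi)=0$. Put these other players in $N_+$ or $N_-$ according to the sign of $v_i(\varphi)$.

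For small $\gamma>0$, the function $e_\pm=\pm\varphi-\gamma$ has positive value for $N_\pm$ and negative value for all other early players. For small $\delta>0$, set
$$\pi=(1-\delta n_+e_+-\delta n_-e_-)/n.$$
Take the fractional piece $\pi$ for each $P_k$, and $n_\pm(\pi+\delta e_\pm)$ for $Q_\pm$. These are positive, sum to $1$, and satisfy conditions 1 and 2. Realize them, and apply Lemma 3 with player 1 judging the $P_k$. This gives a plan with endpoints in $\Omega(\{0,1\})$.

**The second search: a fractional solution.** Consider whichever plan was found, and put $N=N_+\cup N_-$. If $N$ is empty, $z$ takes $P$. If the remaining cake is worthless to $z$, then $z$ cannot have forward envy, and we may argue as if $z$ had the valuation of a member of $N$, ignoring comparisons of $z$ with $U$. We may therefore assume $v_z(P\cup Q_+\cup Q_-)>0$.

Either $z$ will take $P$, and $G=N$ will share $X=Q_+\cup Q_-$, or $G=N\cup\{z\}$ will share $X=P\cup Q_+\cup Q_-$. We find a fractional division $(y_i)_{i\in G}$ of $X$ such that:

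- (a) it is envy free within $G$;
- (b) each $i\in G$ strictly prefers $y_i$ to every $P_k$ outside $X$, except that $z$ ignores $P_0$;
- (c) players outside $G$ strictly prefer their own pieces to every $y_i$, and $v_1(y_i)<a-\mu$.

Define the *trades* $d_\pm=B_\pm-1_P$, and let $\beta_\pm=v_z(d_\pm)$. The trade $d_\pm$ has positive value for $N_\pm$ and negative value for all other early players.

If $z$ values every trade negatively, let $z$ take $P$, and give $B_\pm$ to each member of $N_\pm$. Conditions 1 and 2 give (a)–(c).

Otherwise, assume by symmetry that $\beta_+\ge0$ and $\beta_+\ge\beta_-$. Put
$$y_z=1_P+s_+d_++s_-d_-,\qquad y_i=1_P+c_\pm d_\pm\quad(i\in N_\pm),$$
where $c_\pm=1-s_\pm/n_\pm$. We will choose
$$0\le s_\pm\le\frac{n_\pm}{n_\pm+1},\qquad s_+\ge\frac13,\qquad s_++s_-\le1.$$
These functions are non-negative and sum to $1_X$. Since $c_\pm\ge n_\pm/(n_\pm+1)\ge s_\pm$, condition 2 gives (a) and (b) for the members of $N$. Every $y_i$ contains at least a third of some trade, which gives (c). It remains to satisfy $z$.

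If $\beta_+>0$, take $s_+=n_+/(n_++1)$, so that $c_+=s_+$. Take $s_-=1-s_+$ if $\beta_->0$, and $s_-=0$ otherwise. The gain of $z$ over $P$ is
$$s_+\beta_++s_-\beta_-\ge c_+\beta_+>0.$$
When $\beta_->0$, this gain is a weighted mean of $\beta_+$ and $\beta_-$, so it is also at least $c_-\beta_-$. As $P$ was $z$'s favourite, (a) and (b) hold.

If $\beta_+=0$, take $s_+=\frac13$ and $s_-=0$. Player $z$ values $y_z$ and the pieces of $N_+$ at $v_z(P)>0$, and the pieces of $N_-$ at no more. Members of $N$ strictly prefer their own pieces to $y_z$. Now move the same tiny fraction of each of their pieces to $z$. This makes $z$'s preferences strict and preserves the other requirements.

**The second search: an actual solution.** Call two members of $G$ *alike* iff their valuations on $X$ are proportional. For each pair that is not alike, choose a point $x$ at which their ratios $v_i(X\cap[0,x])/v_i(X)$ differ. Together with $P,Q_+,Q_-$, these points split $X$ into at most $3(n^2+1)$ pieces, which we call cells.

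Let $g_i$ be the step function on $X$ whose values on the cells form the Euclidean unit vector proportional to $i$'s values for the cells. Let $\bar g$ be the mean of the $g_i$. The functions $(1_X+g_i-\bar g)/|G|$ form a fractional division of $X$. By Cauchy–Schwarz it is envy free, with strict preferences between players who are not alike.

Mix a small amount of this division into $y$. Then (a)–(c) still hold, and (a) is strict except within classes of alike players. A member of such a class gives all of its pieces the same positive value.

Realize this division, and apply Lemma 3 with these classes as groups. We obtain a partition with endpoints in $\Omega(F)$ that satisfies (a)–(c). The number of cuts outside $F$ is at most
$$n^2+6n^2(n^2+1)+2n\le10n^4.$$
A marked interval that is only partly covered by a piece contains one of these cuts. Each estimate is therefore below $(a-\mu)+\mu=a$, and the second search halts.

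**Other timetables.** Section 4 covers hosted timetables. In any other nearly hosted timetable, the first latecomer $z$ arrives after exactly one departure. Any subsequent latecomers each find only one early player, the same for all of them. Replace these subsequent latecomers by early copies of that player, and run plan-and-trade. As in Section 4, they then pick in turn from the pieces of that player and the copies. ♡

## 7 Online Sort-and-Trim

We now allow cake to be thrown away. When player $i$ departs, we remove a *plate* $D_i$ of cake. The player receives $A_i\subseteq D_i$, and the rest of the plate is discarded.

The procedure keeps the cake in many blocks. In every block, each player in the room has an acceptable *portion*. Portions in a block may overlap, since only one will be used. A newcomer merges blocks into larger ones, and leaves the other players the portions that the newcomer likes least. The newcomer's own portions are trimmed from cake that they like most.

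**Running Example:** Suppose that, in the queue, the waiting player needs any two of three portions in each of two merged blocks. The newcomer values these portions at $1,3,5$ and $2,4,6$ units. The waiting player keeps the pairs worth $4$ and $6$. The newcomer trims the pairs worth $8$ and $10$ down to $6$. Neither will envy the other, whichever blocks they receive.

**Theorem 5.** *Let $0<\varepsilon\le\frac12$. There is a procedure with disposal that works for every timetable, knowing only $n$ in advance. It asks $(n/\varepsilon)^{O(n)}$ queries, and queries each player only on arrival. Its plates partition the cake, and whenever $j$ departs after $i$ arrives (including $j=i$),*
$$v_i(A_i)\ge v_i(A_j)\qquad\text{and}\qquad v_i(A_i)\ge(1-\varepsilon)\,v_i(D_j).$$
*In particular, if $i$ arrives when $m$ players are still to be served, and values the cake not yet served or discarded at $r$, then $v_i(A_i)\ge(1-\varepsilon)r/m$.*

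**Proof:** Put $q=\lceil6n/\varepsilon\rceil\ge12n$, and
$$M=q^7,\quad h=q^6,\quad d=q^5,\quad L=M-2h,\quad \kappa=(1-6/q)^{-1}.$$
Then $\kappa^n\le1/(1-\varepsilon)\le2$.

We maintain the following invariant. Suppose $t$ players have arrived, and $m$ of all $n$ players are still to be served. The remaining cake is partitioned into $mM^{n-t}$ pieces, called blocks. Each player $j$ who has arrived has a number $\tau_j\ge0$. Each player $i$ in the room has a portion $T_i(Z)\subseteq Z$ in every block $Z$. For all such $i$, $j$ and $Z$:

- (I1) $v_j(Z)\le\kappa^t\tau_j$;
- (I2) $v_j(T_i(Z))\le\tau_j$, with equality if $j=i$.

We start with any $nM^n$ intervals partitioning the cake. Each arrival will multiply the existing $\tau_j$ by $L$. Thus $a_j=L^{n-t}\tau_j$ is constant from the arrival of $j$ onwards.

**Departures.** The plate of a departing player consists of any $M^{n-t}$ blocks. The player receives their portions in $L^{n-t}$ of them. Every player $j$ who has arrived values this piece at most $a_j$, with equality for its recipient. They value the plate at most
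$$\kappa^t(M/L)^{n-t}a_j\le\kappa^na_j.$$
This gives both inequalities in the theorem, and preserves the invariant.

**Arrivals: sorting.** Suppose $z$ arrives after $t$ others, and values the remaining cake at $r$. We form $K=mM^{n-t-1}$ new blocks from the $KM$ old ones.

Call the $hK$ blocks most valuable to $z$ *heavy*, and the others *light*. A light block is worth at most $\theta=r/(hK)$ to $z$. Player $z$ cuts the heavy blocks into fragments worth at most $\theta$ each. At most $2hK$ fragments are needed, and we add empty ones to make exactly $2hK$.

Order the light blocks by $v_z(Z)$, and also by $v_z(T_i(Z))$ for each other player $i$ in the room. This gives at most $n$ increasing orders, with ties broken arbitrarily. We split the light blocks into $K$ groups of size $M-h$, so that any two groups' counts in any initial segment of any order differ by at most $d$.

To see that this is possible, take a uniformly random split. By Hoeffding's inequality for sampling without replacement [9], a given count is at least $d/2$ from its mean with probability at most $2e^{-d^2/(2M)}=2e^{-q^3/2}$. There are at most $n(nM^n)^2$ counts, and $2n^3q^{14n}e^{-q^3/2}<1$. So a suitable split exists. We find it by exhaustive search, which needs no further queries. It has the following property.

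$(*)$ *In each order, the $k$th member of any group comes no later than the $(k+d)$th member of any group.*

Deal the fragments cyclically to the groups in decreasing order of $v_z$, giving $2h$ to each. The $M+h$ items in a group form a new block $S$.

By $(*)$, the light parts of two new blocks differ in $v_z$-value by at most $d\theta$. Their fragments differ in total by at most $\theta$. Since $(d+1)\theta\le(2/q)(r/K)$,
$$\min_S v_z(S)\ge(1-2/q)\max_S v_z(S).\tag{1}$$

**Arrivals: trimming.** Call a piece *safe* iff it is worth at most $L\tau_j$ to every player $j$ who arrived before $z$. By (I2), a union of $L$ old portions is safe. By (I1), so is a union of $L'=\lfloor L/\kappa^t\rfloor$ items.

For each player $i\ne z$ in the room, let $T_i(S)$ be the union of the $L$ portions of $i$, among the light blocks of $S$, that $z$ values least. Put $\xi_i=\max_S v_z(T_i(S))$. We have $L+d\le M-h$. So by $(*)$, in *every* new block, the $L$ such portions that $z$ values most are together worth at least $\xi_i$ to $z$.

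Similarly, the $L'$ items that $z$ values most in any new block are together worth at least
$$\xi_0=\frac{L'}{M+h}\min_S v_z(S).$$
Let $\tau_z$ be the largest of $\xi_0$ and the $\xi_i$. In every new block we have identified a safe piece worth at least $\tau_z$ to $z$. Player $z$ trims it to value exactly $\tau_z$, and this is $T_z(S)$. Once the old $\tau_j$ are multiplied by $L$, (I2) holds.

For (I1), a previous player $j$ has $v_j(S)\le(M+h)\kappa^t\tau_j\le\kappa^{t+1}L\tau_j$, in terms of the old $\tau_j$. For $z$, inequality (1) and $L'\ge(M-3h)/\kappa^t$ give
$$v_z(S)\le\kappa^t\,\frac{1+1/q}{(1-3/q)(1-2/q)}\,\xi_0\le\kappa^{t+1}\tau_z.$$

**Queries.** Each newcomer evaluates all existing cuts, and makes at most $(2h+1)K\le nM^n$ new ones. The total is $O(n^3M^n)=(n/\varepsilon)^{O(n)}$. ♡

No finite procedure gives these guarantees with $\varepsilon=0$ on every timetable. For positive densities they would force $A_i=D_i$, contradicting Theorem 3.

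## 8 Related work

The model and forward envy freeness are due to Walsh [19]. The published version [20] calls the property weak envy freeness, and also studies collusion and competitive ratios. Kash, Procaccia and Shah [10] study a different relaxation of envy freeness for arriving players who share homogeneous resources. We know of no earlier classification of timetables.

For offline envy freeness, Brams and Taylor [6] gave a finite protocol, and Aziz and Mackenzie [4] a bounded one. Recent work brought the number of queries down to single exponential [22], polynomial in expectation [11], and deterministic polynomial [3]. Psomas [13] gives an elementary protocol which, like our searches, tests candidate allocations. Stromquist [17] ruled out finite protocols for connected pieces with three or more players. Theorem 3 places no such restriction on pieces. Its proof builds on the classical impossibility of exact division [14].

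Woodall [21] and Asada *et al.* [2] show that connected envy free divisions exist when one player's preferences are secret. Chèze [7] gives a proportional protocol for a secret player, and observes that two secret players can defeat any fixed partition. In these results, all the other pieces are assigned after the secret player chooses. Theorems 2–4 show what changes when some players have already left. Envy freeness on graphs [1, 5] also limits who may envy whom, but with all players available throughout.

Segal-Halevi, Hassidim and Aumann [15] use disposal to obtain offline envy free divisions worth $(1-\varepsilon)/n$ to each player, with $O(n4^n\log(1/\varepsilon))$ queries. They repeatedly redivide leftovers among all players, which departures prevent. Theorem 5 consults each player in a single visit. Trimming itself goes back to Selfridge and Conway (see [6]). Our balancing step is in the spirit of the use of discrepancy by Manurangsi and Suksompong [12]. Turning disagreement into strict advantage, as in Section 6, is an idea found already in Dubins and Spanier [8].

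## 9 Conclusions

When visits overlap and the whole cake must be allocated, the timetable determines how forward envy freeness can be achieved. Connected pieces are possible exactly for hosted timetables, and finite procedures exactly for nearly hosted ones. With disposal, every timetable has a bounded procedure that is exactly forward envy free and nearly forward proportional.

Several questions remain. We have not bounded the number of queries in plan-and-trade, and do not know whether a bound depending only on $n$ is possible. Nor do we know whether Theorem 5 can be achieved with polynomially many queries. Finally, we have assumed truthful answers throughout, and it would be interesting to study incentives.
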